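# Fitting noisy data on sparse grids with gradient penalties: consistency and harmless overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when least squares fitting with a gradient penalty in a sparse grid space recovers a non-constant regression function, in the sense of convergence in probability at a random point. We assume dimension $d\ge3$, independent data positions with a density bounded above and below, and i.i.d. noise of finite positive variance. The criterion covers every way in which the number of data $m$ and the level $n$ can tend to infinity, and all regularisation parameters $\lambda\ge0$. In particular, the interpolant of the noisy data with the smallest gradient is consistent for $2^{n(1-2/d)}\ll m\ll2^n$. For $m$ below a small multiple of $2^n$ we find the exact order of the worst-case squared $L_2$ error, capped at one, over the unit ball of $H^1$. For $d=3$ and a suitable level, interpolation attains the minimax rate $m^{-2/5}$. We also identify the asymptotic form of the fit at the threshold $m\simeq2^{n(1-2/d)}$.

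AMS subject classification: 62G08, 62G20, 65D10

Key words: sparse grids, regression, regularisation, consistency, benign overfitting

## 1 Introduction

This paper concerns the recovery of a function $f_*$ of $d$ variables from noisy values at $m$ random points. The sparse grid method of Garcke, Griebel and Thess [9] minimises the mean squared residual plus $\lambda\|\nabla f\|^2$ over a space of piecewise multilinear functions. At level $n$ this space is a sum of spaces on anisotropic grids with $2^n$ elements each.

The penalty does not control point values when $d\ge2$. Garcke and Hegland [10] studied the consequences in two limiting situations. With many data in every element, the data term acts as a quadrature rule. With fixed data, $d\ge3$ and a full grid whose mesh size tends to zero, the fit degenerates to a constant with spikes at the data points. They recommended at least one data point per element, and pointed to families of kernels which approach a singular kernel as a new subject. The later upper bounds of Bohn and Griebel [5] and Bohn [4] are designed for more data than unknowns. This leaves open for which $m$, $n$ and $\lambda$ the method works.

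We answer this question for $d\ge3$, a design density bounded above and below, and i.i.d. noise of finite positive variance. Let $m,n\to\infty$ and $\lambda\ge0$. The fit converges to a non-constant $f_*\in L_2$, in probability at a random point, if and only if

$$\lambda+\frac{2^{n(1-2/d)}}{m}\to0\qquad\text{and}\qquad\min\Big\{\frac{m}{2^n},\ \frac{2^nL^{d-1}}{m}\Big\}\to0,\tag{1}$$

where $L=\min\{n,\log(1+4^{-n/d}/\lambda)\}$. This is Theorem 3.

For $\lambda=0$ there are thus two separate ranges of consistency. One is the classical range $m\gg2^nn^{d-1}$. In the other, $2^{n(1-2/d)}\ll m\ll2^n$, almost all elements are empty and the fit reproduces every noisy value with high probability. At one data point per element the unpenalised fit is inconsistent.

Theorem 1 gives matching upper and lower error bounds over the unit ball of $H^1$ when there are few data per element. For $d=3$ the interpolant on a suitable level attains the minimax rate, without a logarithmic loss. Theorem 2 describes the fit when the first quantity in (1) is of order one: the diagonal of the discrete Green's function, divided by $m$, is added to $\lambda$.

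The first condition in (1) has the capacity scaling known from perforated domains [8]. Calder, Slepčev and Thorpe [7] found the corresponding threshold for harmonic interpolation of exact labels on random graphs. Talwai and Simchi-Levi [19] avoid the singularity by replacing point values with local averages.

Interpolation of noisy data can be optimal for local averaging rules [3], but minimum norm interpolation in Sobolev spaces of continuous functions is inconsistent in the settings of [6, 13, 16]. That small eigenvalues can act as an additional penalty is known from linear models [1, 20], as is the form of our variance term. Upper bounds for kernels are given in [2, 14]. Haas et al. [12] obtain nearly optimal rates by adding a spike of width $o(m^{-2/d})$ to a smooth kernel.

The arguments of [12, 14] need the high-frequency part of the kernel matrix to be well conditioned. In our setting this corresponds to $m^2\ll2^n$, when no two data points share an element. That range excludes the optimal level $2^n\simeq m^{9/5}$ for $d=3$, and it misses the range of consistent interpolation altogether for $d\ge4$.

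Our main tool for dealing with clusters of data is geometric. With high probability each data point is separated from all others on some partial grid, and the anisotropy needed has a small enough tail to pay for the gradient. This is a property of sparse grids, and we show that Theorem 1 fails for full grids. We combine it with exchangeability arguments as in Mourtada and Rosasco [15], and with the rank-one recursion which Sollich [17] used to approximate learning curves.

All results concern the minimiser in the given space. We do not treat its approximation by the combination technique, or the case $d=2$.

## 2 Regularised sparse grid regression

In this section we fix the setting, estimate the spectrum of the penalty, and study the effect of one additional data point.

### 2.1 The fitting problem

Let $\Omega=[0,1]^d$ with $d\ge3$. Let $\rho$ be a probability measure on $\Omega$ whose density lies between two positive constants. The points $x_0,x_1,\dots,x_m$, $m\ge3$, are independent with law $\rho$, and $x_0$ serves as a test point. The data are

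$$y_i=f_*(x_i)+\xi_i,\qquad i=1,\dots,m,$$

with $f_*\in L_2(\Omega)$. The $\xi_i$ are i.i.d., independent of the points, and have mean zero and variance $\sigma^2\in(0,\infty)$.

The symbols $\langle f,g\rangle$ and $\|f\|$ refer to $\rho$, while $\langle\nabla f,\nabla g\rangle$ and $\|\nabla f\|$ refer to Lebesgue measure. We put $\|f\|_1^2=\|f\|^2+\|\nabla f\|^2$ and write $E[X;G]$ for $E(X1_G)$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\simeq$ depend only on $d$, the density bounds and the law of the noise.

For $l\in\mathbb N_0^d$ let $V_l$ be the space of continuous piecewise $d$-linear functions on the grid with mesh sizes $2^{-l_1},\dots,2^{-l_d}$. The sparse grid space of level $n\ge1$ is $V=\sum_{|l|_1\le n}V_l$. The fit $\hat f$ minimises

$$R(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|\nabla f\|^2$$

over $V$. For $\lambda=0$ it is the limit as $\lambda\downarrow0$, which is the least squares solution with the smallest gradient. We set

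$$h=2^{-n/d},\qquad\kappa=h^{2-d},\qquad\varepsilon=\frac m{2^n},\qquad\lambda_*=\lambda+\frac\kappa m=\lambda+\frac{h^2}\varepsilon .$$

Thus $\varepsilon$ is the mean number of data per element of a partial grid. Along a sequence of parameters $(m,n,\lambda)$, we call the fit *consistent* if

$$\operatorname{err}:=E\min\{1,|\hat f(x_0)-f_*(x_0)|^2\}\to0 .$$

For bounded $f_*$ this is equivalent to mean square convergence of the fit truncated at a level above $\sup|f_*|$.

### 2.2 The spectrum of the penalty

Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of $V$ with $\langle\nabla\varphi_\nu,\nabla g\rangle=\mu_\nu\langle\varphi_\nu,g\rangle$ for $g\in V$, where $0=\mu_1<\mu_2\le\dots\le\mu_N$. The Poincaré inequality gives $\mu_2\gtrsim1$. Define

$$\mathcal N_q(\tau)=\sum_\nu(1+\tau\mu_\nu)^{-q},\qquad\mathcal K(f,\tau)=\min_{g\in V}\big(\|f-g\|^2+\tau\|\nabla g\|^2\big).$$

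Let $L(\tau)=\min\{n,\log(1+h^2/\tau)\}$, with $L(0)=n$, and

$$D(\tau)=\begin{cases}\tau^{-3/2},&d=3,\\ \tau^{-2}\log(2\tau/h^2),&d=4,\\ \tau^{-2}h^{4-d},&d\ge5.\end{cases}$$

**Lemma 1.** *Let $0\le\tau\le1$.*

1. *One has $\mathcal N_1(\tau)\simeq2^n\max\{L(\tau),L(\tau)^{d-1}\}$ and $\mathcal N_d(1)\lesssim1$. If $\tau\ge h^2$, then $\mathcal N_2(\tau)\simeq D(\tau)$.*
2. *For $g\in V$ and $x,x'\in\Omega$,*
$$g(x)^2\lesssim\mathcal N_1(\tau)\big(\|g\|^2+\tau\|\nabla g\|^2\big),\qquad|g(x)-g(x')|^2\lesssim\kappa\|\nabla g\|^2 .$$
3. *For $f\in H^1$ one has $\mathcal K(f,\tau)\lesssim(h^2+\tau)\|f\|_1^2$. For $f\in L_2$ one has $\mathcal K(f,\tau)\to0$ as $n\to\infty$ and $\tau\to0$.*

*Proof.* Let $P_j$ be the $L_2(0,1)$-orthogonal projection onto the linear splines of mesh size $2^{-j}$, let $P_{-1}=0$, and put $Q_l=\bigotimes_t(P_{l_t}-P_{l_t-1})$. The range of $Q_l$ has dimension $\simeq2^{|l|_1}$, and $V$ is the sum of these ranges for $|l|_1\le n$. We use the standard norm equivalences [11]

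$$\|f\|^2\simeq\sum_l\|Q_lf\|^2,\qquad\|f\|_1^2\simeq\sum_l4^{|l|_\infty}\|Q_lf\|^2 .$$

For fixed $q\ge1$ and $\tau>0$ the min-max principle then gives

$$\mathcal N_q(\tau)\simeq\sum_{|l|_1\le n}\frac{2^{|l|_1}}{(1+\tau4^{|l|_\infty})^q}\simeq\sum_{j\ge j_\tau}4^{-q(j-j_\tau)}M(j),\tag{2}$$

where $j_\tau=\lceil\log_4(1/\tau)\rceil$ and $M(j)$ is the sum of $2^{|l|_1}$ over $|l|_1\le n$, $|l|_\infty\le j$.

For $p\le dj$, at most $(1+dj-p)^{d-1}$ indices have $|l|_1=p$ and $|l|_\infty\le j$. For $p=n$ and $j\le n$ this order is attained, as one sees by varying $l_1,\dots,l_{d-1}$ near $n/d$. Hence

$$M(j)\simeq2^{jd}\quad(j\le n/d),\qquad M(j)\simeq2^n\big(1+\min\{j,n\}-n/d\big)^{d-1}\quad(j\ge n/d).$$

Inserting this in (2) proves part 1, with $\tau=0$ following by continuity.

The inverse inequality gives $|g(x)|\lesssim\sum_l2^{|l|_1/2}\|Q_lg\|$. The Cauchy–Schwarz inequality and (2) yield the first bound in part 2. The second follows from $\mathcal N_1(1)\simeq\kappa$ and the Poincaré inequality.

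For part 3 take $g=\sum_{|l|_1\le n}Q_lf$. All omitted indices have $|l|_\infty>n/d$, which gives the bound. The last claim follows by density. □

### 2.3 Adding a data point

For $s>0$ consider the scalar product

$$a(f,g)=\langle\nabla f,\nabla g\rangle+\frac1s\sum_{i=1}^mf(x_i)g(x_i)$$

on $V$. Let $\chi_x$ be its reproducing kernel, and put

$$v(x)=\chi_x(x)=\max_{g\ne0}\frac{g(x)^2}{a(g,g)},\qquad\beta(x)=\frac1{s^2}\sum_i\chi_x(x_i)^2 .$$

Define the positive operator $\mathcal C$ on $V$ by $a(\mathcal Cf,g)=\langle f,g\rangle$. If its eigenvalues are $\gamma_1\ge\gamma_2\ge\dots$, with orthonormal eigenfunctions $\psi_\nu$, then $\chi_x=\sum_\nu\gamma_\nu\psi_\nu(x)\psi_\nu$.

For $z\in\mathbb R^m$ the function $Sz=s^{-1}\sum_iz_i\chi_{x_i}$ minimises $\|\nabla g\|^2+s^{-1}\sum_i(g(x_i)-z_i)^2$. The minimal value is $z^TAz$, where $A$ is the positive semidefinite matrix with $(Az)_i=(z_i-Sz(x_i))/s$. We write $Sf$ when $z_i=f(x_i)$.

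Unless indicated by a subscript, $s=m\lambda$. Then $\hat f=Sy$, and $\sigma^2\beta(x)$ is the variance of $\hat f(x)$ given the points. We put $\Lambda=s+\kappa=m\lambda_*$. Comparing $g(x)$ with $g(x_1)$ by Lemma 1, and using $v(x)=\|\nabla\chi_x\|^2+s\beta(x)$, we get

$$s\beta(x)\le v(x)\lesssim\Lambda .\tag{3}$$

For any $t>0$, the Cauchy–Schwarz inequality applied to $g(x)=a_s(\chi_x,g)$ gives $g(x)^2\le(\|\nabla\chi_x\|^2+t\beta_s(x))\,a_t(g,g)$. Thus

$$v_t(x)\le v_s(x)+(t-s)\beta_s(x).\tag{4}$$

Exchanging $s$ and $t$ and adding shows that $\beta_s(x)$ is non-increasing in $s$.

Now add the point $x_0$, keep $s$ fixed, and mark the new objects by primes. Checking the reproducing property gives the first of the following identities, and the other two follow from it:

$$\chi'_x=\chi_x-\frac{\chi_x(x_0)\,\chi_{x_0}}{s+v(x_0)},\qquad\frac{\chi'_{x_0}}s=\frac{\chi_{x_0}}{s+v(x_0)},\qquad(A'z)_0=\frac{z_0-Sz(x_0)}{s+v(x_0)} .\tag{5}$$

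**Lemma 2.** *Let $s=m\lambda>0$, and let $\mathcal C_r$ be formed from $x_1,\dots,x_r$. For $r\in\{m-1,m\}$ and $q\ge2$,*

$$E\operatorname{tr}\mathcal C_r^q\le C_q\,\lambda_*^q\,\mathcal N_q(\lambda_*),\qquad E\langle\mathcal C_r\varphi_\nu,\varphi_\nu\rangle\le\frac1{\mu_\nu+c/\lambda_*}.$$

*Proof.* By (5), $\mathcal C_{r+1}=\mathcal C_r-\chi_x\otimes\chi_x/(s+v(x))$ with $x=x_{r+1}$. The mean of $\chi_x\otimes\chi_x$ over $x$ is $\mathcal C_r^2$. Since (3) holds for any $r\ge1$ points, we have with $\theta=c/\Lambda$

$$\mathcal C_{r+1}\preceq\mathcal C_r,\qquad E(\mathcal C_{r+1}\mid x_1,\dots,x_r)\preceq\mathcal C_r-\theta\,\mathcal C_r^2 .\tag{6}$$

If $\psi$ is a unit eigenfunction of $\mathcal C_{r+1}$ with eigenvalue $\gamma$, Jensen's inequality gives $\langle\mathcal C_r^{q-1}\psi,\psi\rangle\ge\langle\mathcal C_r\psi,\psi\rangle^{q-1}\ge\gamma^{q-1}$. Hence $\operatorname{tr}\mathcal C_{r+1}^q\le\operatorname{tr}(\mathcal C_r^{q-1}\mathcal C_{r+1})$, and $t_r=E\operatorname{tr}\mathcal C_r^q$ satisfies

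$$t_{r+1}\le t_r-\theta\,E\operatorname{tr}\mathcal C_r^{q+1}.$$

Let $\nu_0\ge1$ be the number of $\mu_\nu\le1/\lambda_*$, and let $T=\sum_{\nu>\nu_0}\mu_\nu^{-q}$. The min-max principle gives $\gamma_\nu\le1/\mu_\nu$. So, by Hölder's inequality for the largest $\nu_0$ eigenvalues,

$$\operatorname{tr}\mathcal C_r^{q+1}\ge\nu_0^{-1/q}\big(\operatorname{tr}\mathcal C_r^q-T\big)_+^{1+1/q}.$$

By Jensen's inequality, $\eta_r=((t_r-T)_+/\nu_0)^{1/q}$ therefore satisfies $\eta_{r+1}\le\eta_r(1-\theta\eta_r)_+^{1/q}$. This implies $1/\eta_{r+1}\ge1/\eta_r+\theta/q$. For $r\ge m-1$ we obtain $t_r\le T+C_q\nu_0\lambda_*^q$, which gives the first claim.

For the second let $\eta_r=E\langle\mathcal C_r\varphi_\nu,\varphi_\nu\rangle$. Then $1/\eta_1\ge\mu_\nu$, because $a(g,g)\ge\mu_\nu\langle g,\varphi_\nu\rangle^2$. By (6) and Jensen's inequality, $\eta_{r+1}\le\eta_r-\theta\eta_r^2$, so $1/\eta_{r+1}\ge1/\eta_r+\theta$. □

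## 3 Interpolation of random data on sparse grids

For $|l|_1=n$ define the *anisotropy* $j(l)=|l|_\infty-\lceil n/d\rceil\ge0$ and the box

$$B_l(x)=\{z\in\Omega:\ |z^{(t)}-x^{(t)}|\le2^{1-l_t},\ t=1,\dots,d\}.$$

Let $J(x)$ be the smallest anisotropy of an index $l$ for which $B_l(x)$ contains no data point, with $J(x)=\infty$ if there is none. We fix an index $l^0$ with $|l^0|_1=n$ whose components all equal $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$.

A unit of anisotropy multiplies the energy of a hat function by four. The point of the next lemma is that $2^{5/2}>4$.

**Lemma 3 (Empty boxes).** *There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every $x\in\Omega$,*

$$P(J(x)>j)\lesssim\varepsilon\,2^{-5j/2},\qquad j=0,\dots,n-\lceil n/d\rceil .$$

*Proof.* For $j=0$ use $\rho(B_{l^0}(x))\lesssim2^{-n}$.

Let $j\ge1$. For $t=1,2,3$ choose a path $l^0,l^{t,1},\dots,l^{t,j}$ in which each step raises component $t$ by one and lowers another, positive, component by one. This is possible since $j\le n-l^0_t$. All these indices have anisotropy at most $j$. Let $Y(z)$ count the pairs $(t,i)$, $1\le i\le j$, with $z\in B_{l^{t,i}}(x)$. If $J(x)>j$, then

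$$Y(x_1)+\dots+Y(x_m)\ge3j .$$

Suppose $Y(z)>0$. Let $T$ be the set of paths on which some box contains $z$. For $t\in T$ let $p_t$ and $p_t+r_t$ be the first and last such positions. Then $Y(z)\le3+\sum_{t\in T}r_t$. Call $(T,(p_t,r_t)_{t\in T})$ the pattern of $z$.

The points with a given pattern lie in a box of volume $\lesssim2^{-|\bar l|_1}$, where $\bar l$ is the componentwise maximum of the indices $l^{t,p_t}$ and $l^{t,p_t+r_t}$, $t\in T$. Put $t_0=\min T$ and compare $\bar l$ with $l^{t_0,p_{t_0}}$. No component of $\bar l$ is smaller. Component $t_0$ is larger by at least $r_{t_0}$. Every other component $t\in T$ is larger by at least $p_t+r_t$, since it does not increase along path $t_0$. Therefore

$$|\bar l|_1\ge n+\sum_{t\in T}r_t+\sum_{t\in T\setminus\{t_0\}}p_t .$$

We sum over the patterns. There are $j$ choices of $p_{t_0}$ and all other sums are geometric, so

$$E\,2^{0.9Y(x_1)}-1\lesssim2^{-n}\sum_{\text{patterns}}2^{-0.1\sum_tr_t-\sum_{t\ne t_0}p_t}\lesssim j\,2^{-n}.$$

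Independence and Markov's inequality now give

$$P(J(x)>j)\le\frac{e^{C\varepsilon j}-1}{2^{2.7j}-1}\lesssim\varepsilon j\,e^{C\varepsilon j}\,2^{-2.7j}.$$

This proves the claim for small $\varepsilon_0$. □

Put $w(x)=5^{J(x)}$. Let $w_i$ be the value $w(x_i)$ computed from the data points other than $x_i$, and let $G$ be the event that all $w_i$ are finite.

**Lemma 4.** *On $G$ there is, for every $z\in\mathbb R^m$, a function $g\in V$ with $g(x_i)=z_i$ for all $i$ and*

$$\|\nabla g\|^2\lesssim\kappa^{-1}\sum_iw_iz_i^2 .$$

*Proof.* For each $i$ choose an index $l(i)$ which realises $w_i$. On that grid take the hat function of a node nearest to $x_i$. Its value at $x_i$ is at least $2^{-d}$ and its support lies in $B_{l(i)}(x_i)$. A multiple $b_i$ of it satisfies

$$b_i(x_{i'})=\delta_{ii'},\qquad\|\nabla b_i\|^2\lesssim2^{-n}4^{|l(i)|_\infty}\lesssim4^{j(l(i))}/\kappa .$$

Let $g_l=\sum_{l(i)=l}z_ib_i$ and $g=\sum_lg_l$. The terms of $g_l$ belong to distinct nodes of one grid, so at most $2^d$ of them are non-zero on any element. Hence

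$$\|\nabla g\|^2\le\Big(\sum_{|l|_1=n}(4/5)^{j(l)}\Big)\sum_l(5/4)^{j(l)}\|\nabla g_l\|^2\lesssim\kappa^{-1}\sum_iw_iz_i^2 .$$

Here we used that $O((1+j)^{d-1})$ indices have anisotropy $j$. □

We call the penalty *strong* if $\lambda\ge\kappa/m$ and *weak* otherwise. The parameters are *admissible* if the penalty is strong or $\varepsilon\le\varepsilon_0$. For a weak penalty put $\bar\varepsilon=\varepsilon$. For a strong penalty put $\bar\varepsilon=0$ and redefine $w$ and all $w_i$ to be $1$.

We have $5^{21/20}<2^{5/2}$ and $n-\lceil n/d\rceil\ge2n/3-1$. For admissible parameters Lemma 3 therefore gives

$$P(w(x)>1)+E\big[w(x)^{21/20};1<w(x)<\infty\big]\lesssim\bar\varepsilon,\qquad P(G^c)\lesssim\bar\varepsilon^2\,2^{-2n/3}.\tag{7}$$

The first bound also holds for $w_i$, conditionally on $x_i$. Moreover,

$$z^TAz\lesssim\Lambda^{-1}\sum_iw_iz_i^2\ \text{ on }G,\qquad s+v(x)\gtrsim\Lambda/w(x).\tag{8}$$

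For a strong penalty this follows from $A\preceq s^{-1}I$ and $s\simeq\Lambda$. For a weak penalty it follows from Lemma 4 and from testing $v(x)$ with a single hat function. Both (7) and (8) remain true for the sample enlarged by $x_0$.

Finally, Lemma 1 gives $\mathcal N_2(\tau)\gtrsim2^n(h^2/\tau)^2$ for $h^2\le\tau\le1$. This extends to $\tau>1$, where $\mathcal N_2(\tau)\ge\tau^{-2}\mathcal N_2(1)$. A weak penalty has $\lambda_*\simeq h^2/\varepsilon$, so admissible parameters satisfy

$$\bar\varepsilon\lesssim\mathcal N_2(\lambda_*)/m .\tag{9}$$

## 4 Asymptotics for $m,n\to\infty$

### 4.1 Bounds for variance and bias

We prove Propositions 1–4 for $\lambda>0$. The constants do not depend on $\lambda$, and $S$ and $\beta$ converge as $\lambda\downarrow0$. The statements therefore extend to $\lambda=0$ by Fatou's lemma or dominated convergence.

**Proposition 1.** *For admissible parameters, $E\big[\int\beta\,d\rho;G\big]\lesssim\mathcal N_2(\lambda_*)/m$.*

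*Proof.* One has $\int\beta\,d\rho=\sum_i\|\chi_{x_i}/s\|^2$. By symmetry and (5), the expectation is at most

$$m\,E\int_{\{w<\infty\}}\frac{\|\chi_x\|^2}{(s+v(x))^2}\,d\rho(x),$$

where all objects are now formed from $m-1$ points. By (8) and Lemma 2, the set $\{w=1\}$ contributes at most

$$Cm\Lambda^{-2}E\operatorname{tr}\mathcal C^2\lesssim\mathcal N_2(\lambda_*)/m .$$

For the rest let $q=42$, $\vartheta=1/(q-1)$ and $F(x)=\sum_\nu\gamma_\nu^q\psi_\nu(x)^2$. Hölder's inequality gives $\|\chi_x\|^2\le v(x)^{1-\vartheta}F(x)^\vartheta$. By (8) the integrand is thus $\lesssim F^\vartheta(w/\Lambda)^{1+\vartheta}$.

Note that $(1+\vartheta)/(1-\vartheta)=21/20$, that $q\vartheta=1+\vartheta$, and that $\mathcal N_q\le\mathcal N_2$. Hölder's inequality, (7) and Lemma 2 bound the contribution of $\{1<w<\infty\}$ by

$$Cm\Lambda^{-1-\vartheta}\big(E\operatorname{tr}\mathcal C^q\big)^\vartheta\,\bar\varepsilon^{1-\vartheta}\lesssim\big(\mathcal N_2(\lambda_*)/m\big)^\vartheta\,\bar\varepsilon^{1-\vartheta}.$$

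Now apply (9). □

Let $U$ be the random set of those $x_0\in\Omega$ for which $w(x_0)=1$ and the enlarged sample satisfies $G'$. By (7), $E\rho(U^c)\lesssim\bar\varepsilon$.

**Proposition 2.** *Let the parameters be admissible, $f\in L_2$ and $e=f-Sf$. Then*

$$\lambda_*E\big[\|\nabla Sf\|^2;G\big]+E\int_Ue^2\,d\rho\lesssim\mathcal K(f,\lambda_*).\tag{10}$$

*If $\varepsilon_0$ is small enough, then for $\varepsilon\le\varepsilon_0$, $\lambda_*<1$ and $\|f\|_1\le1$,*

$$E\min\{1,\|e\|^2\}\lesssim\lambda_*+\bar\varepsilon .\tag{11}$$

*Proof.* Let $z_i=f(x_i)$ and $g\in V$. Splitting $f=g+(f-g)$ and using (8), we get on $G$

$$\|\nabla Sf\|^2\le z^TAz\lesssim\|\nabla g\|^2+\Lambda^{-1}\sum_iw_i(f-g)(x_i)^2 .$$

By (7), $E[z^TAz;G]\lesssim\mathcal K(f,\lambda_*)/\lambda_*$, and the same holds for the enlarged sample.

Let $W=\operatorname{diag}(w'_0,\dots,w'_m)$. On $G'$ we have $A'\preceq C\Lambda^{-1}W$, and hence $A'W^{-1}A'\preceq C\Lambda^{-1}A'$. By (5) and (3), $|e(x_0)|\lesssim\Lambda|(A'z)_0|$. Since $w'_0=w(x_0)$ and the $m+1$ points are exchangeable,

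$$E\int_Ue^2\,d\rho\lesssim\frac{\Lambda^2}{m+1}E\Big[\sum_{i=0}^m\frac{(A'z)_i^2}{w'_i};G'\Big]\lesssim\lambda_*E[z^TA'z;G'].$$

This proves (10).

Under the further assumptions we have $h^2\le\varepsilon\lambda_*\le\varepsilon_0$. So (10) and Lemma 1 give

$$E\big[\|\nabla e\|^2;G\big]\lesssim1,\qquad E\int_Ue^2\,d\rho\lesssim\lambda_* .$$

For a strong penalty $U=\Omega$ and we are done.

For a weak penalty, divide $\Omega$ into equal cubes with side between $16h$ and $32h$. Call a cube bad if $U$ fills less than half of it, and let $Z$ be the union of the bad cubes.

If $w(x)>1$, then $B_{l^0}(x)$ contains a data point, and this point is within $4h$ of $x$ in the maximum norm. Fewer than $d$ such neighbourhoods cover at most a quarter of a cube. So a bad cube either has at least $d$ data points within distance $4h$, which has probability $\lesssim\varepsilon^d$, or $G'$ fails for a quarter of its points $x_0$. By (7),

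$$E|Z|\lesssim\varepsilon^d+\varepsilon^22^{-2n/3}.$$

Put $\delta=\varepsilon+h$, so that $\delta^{d/2}\ge\max\{\varepsilon^{d/2},2^{-n/2}\}$. Markov's inequality gives $|Z|^{2/d}\le\delta$ outside an event of probability $\lesssim\varepsilon$.

Use the Poincaré inequality on each good cube. On $Z$ use Hölder's inequality and the embedding $H^1\subset L_{2d/(d-2)}$. Outside the exceptional event this yields

$$\|e\|^2\lesssim\int_Ue^2\,d\rho+h^2\|\nabla e\|^2+\delta\big(\|e\|^2+\|\nabla e\|^2\big).$$

For small $\varepsilon_0$ the term $\delta\|e\|^2$ can be absorbed on the left. Since $h\le\lambda_*+\varepsilon$, taking expectations on $G$ proves (11). □

The next bound is the one to use when there are many data.

**Proposition 3.** *For all parameters, $\operatorname{err}\lesssim\mathcal K(f_*,\lambda)+\mathcal N_1(\lambda)/m$.*

*Proof.* Taking the trace of $\mathcal C'(\mathcal C')^{-1}$ gives

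$$\frac1s\sum_{i=0}^mv'(x_i)=\sum_\nu\big(1-\mu_\nu\langle\mathcal C'\varphi_\nu,\varphi_\nu\rangle\big).$$

We have $\langle\mathcal C'\varphi_\nu,\varphi_\nu\rangle\ge1/a'(\varphi_\nu,\varphi_\nu)$ and $Ea'(\varphi_\nu,\varphi_\nu)\le\mu_\nu+2/\lambda$. By Jensen's inequality the right side has mean at most $2\mathcal N_1(\lambda)$. By (5), $v'(x_0)/s=v(x_0)/(s+v(x_0))$. Exchangeability therefore gives

$$E\min\{1,v(x_0)/s\}\le4\mathcal N_1(\lambda)/m .\tag{12}$$

This bounds the probability of $v(x_0)>s$ and, by (3), the contribution of the noise.

If $v(x_0)\le s$, then $|(f_*-Sf_*)(x_0)|\le2s|(A'z)_0|$ by (5), where $z_i=f_*(x_i)$. Since $sA'\preceq I$, we have for every $g\in V$

$$s^2E(A'z)_0^2\le\frac s{m+1}E\,z^TA'z\le\lambda\|\nabla g\|^2+\|f_*-g\|^2 .\qquad\square$$

For lower bounds we use the inequality

$$P\Big(\Big|b+\sum_i\alpha_i\xi_i\Big|\ge c|\alpha|\Big)\ge c,\qquad b\in\mathbb R,\ \alpha\in\mathbb R^m .\tag{13}$$

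To see it, subtract an independent copy. The difference has second moment $2\sigma^2|\alpha|^2$ and, by the inequalities of Khintchine and Jensen, first absolute moment $\gtrsim|\alpha|$. The Paley–Zygmund inequality gives (13).

**Proposition 4.** *For all parameters, $\operatorname{err}\gtrsim E\min\{1,\beta(x_0)\}\gtrsim\mathcal N_2(\lambda_*)/m$.*

*Proof.* The first inequality follows from (13). For the second we may replace $\lambda$ by $\lambda_*$. This does not increase $\beta$ and at most doubles $\lambda_*$. Now $s\ge\kappa$, so $\beta\lesssim1$ by (3), and it suffices to bound $E\beta(x_0)$ from below.

The definitions give $S\varphi_\nu=\varphi_\nu-\mu_\nu\mathcal C\varphi_\nu$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\frac1{1+\lambda_*\mu_\nu}\lesssim E\langle S\varphi_\nu,\varphi_\nu\rangle=E\sum_i\varphi_\nu(x_i)\langle\chi_{x_i}/s,\varphi_\nu\rangle\le\Big(m\,E\sum_i\langle\chi_{x_i}/s,\varphi_\nu\rangle^2\Big)^{1/2}.$$

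Square and sum over $\nu$. □

### 4.2 Case of few data per element

**Theorem 1.** *There is $\varepsilon_0>0$ such that, whenever $m\le\varepsilon_02^n$, $\lambda\ge0$ and $\lambda_*<1$,*

$$\sup_{\|f_*\|_1\le1}E\min\{1,\|\hat f-f_*\|^2\}\simeq\lambda_*+\frac{D(\lambda_*)}m .$$

*If $\lambda=0$, then $\hat f$ interpolates all data with probability at least $1-C2^{-2n/3}$.*

*Proof.* We have $h^2\le\lambda_*<1$, so $\mathcal N_2(\lambda_*)\simeq D(\lambda_*)$. The upper bound follows from Proposition 1, (11), (7) and (9). The interpolation property follows from Lemma 4 and (7). The lower bound $D(\lambda_*)/m$ follows from Proposition 4, since $\operatorname{err}\le E\min\{1,\|\hat f-f_*\|^2\}$.

It remains to obtain the term $\lambda_*$. Let $f(x)=\cos(\pi jx^{(1)})$ with an integer $j\ge1$. Then $\mathcal K(f,\lambda_*)\le1$, so (10) gives $\|\nabla Sf\|^2\le C/\lambda_*$ with probability at least $1/2$. Integration by parts yields

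$$\int_\Omega f\,Sf\,dx=\frac{\langle\nabla f,\nabla Sf\rangle}{(\pi j)^2}\le\frac{\|\nabla Sf\|}{\pi j}.$$

Choose $j\simeq\lambda_*^{-1/2}$ so large that this is at most $1/4$ on that event. As $\int f^2dx=1/2$, we then have $\|f-Sf\|\gtrsim1$.

Take $f_*=\pm f/\|f\|_1$, where $\|f\|_1^2\simeq1/\lambda_*$. For every value of the noise, one of the two signs gives $\|\hat f-f_*\|\ge\|f-Sf\|/\|f\|_1$. Averaging over the signs completes the proof. □

For $\lambda=0$ the theorem reads as follows. The last column is the minimum over the levels to which it applies.

| dimension | order of the squared error | best order |
|---|---|---|
| $d=3$ | $h^2/\varepsilon+\varepsilon^{1/2}$ | $m^{-2/5}$ |
| $d=4$ | $h^2/\varepsilon+\varepsilon\log(1/\varepsilon)$ | $(m^{-1}\log m)^{1/3}$ |
| $d\ge5$ | $h^2/\varepsilon+\varepsilon$ | $m^{-1/(d-1)}$ |

With Gaussian noise no estimator achieves a better order than $m^{-2/(d+2)}$, even on a ball of Lipschitz functions [18]. For $d=3$ the interpolant with $2^n\simeq m^{9/5}$ is therefore minimax optimal.

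The anisotropic grids are essential here. For $m=\lceil2^n/n\rceil$ and $\lambda=0$ the error in Theorem 1 tends to zero. On the isotropic grid with $2^n$ elements it does not.

**Proposition 5.** *Let $d$ divide $n$, replace $V$ by the full grid space of mesh size $h$, and let $\lambda=0$ and $m=\lceil2^n/n\rceil$. For large $n$ one has $\|\hat f\|^2\ge c2^{n/2}$ with probability at least $c$.*

*Proof.* For $2^d$ points in the unit cube let $\mathcal B$ be the square matrix of values of the nodal basis functions. Its determinant is non-zero almost everywhere and changes sign when two points are exchanged. It is thus positive on half of all configurations. The smallest singular value of $\mathcal B$ is a Lipschitz function of the configuration. By the isoperimetric inequality in the cube, it is at most $\delta=2^{-3n/4}$ on a set of measure $\gtrsim\delta$.

Divide the grid into blocks of $4^d$ elements and fix an inner element in each. Call a block degenerate if it contains exactly $2^d$ data points, all of them lie in that element, and after scaling they form such a configuration.

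A given block is degenerate with probability $\gtrsim n^{-2^d}\delta$, so the expected number of degenerate blocks tends to infinity. Since $\varepsilon\to0$, the multinomial formula bounds the joint probability for two blocks by $1+o(1)$ times the product. By Chebyshev's inequality a degenerate block exists with probability tending to one.

The hat functions at the vertices of its inner element vanish at all other data points. So $\hat f$ interpolates in that element, with nodal values $\mathcal B^{-1}y$, where $y$ holds the $2^d$ labels. Apply (13) along the singular vector of the smallest singular value. With probability at least $c$ we get $|\mathcal B^{-1}y|\ge c/\delta$, and then $\|\hat f\|^2\gtrsim2^{-n}\delta^{-2}=2^{n/2}$. □

### 4.3 Behaviour at the threshold

We return to the sparse grid space. Let $k_x=k(\cdot,x)=\sum_{\nu\ge2}\mu_\nu^{-1}\varphi_\nu(x)\varphi_\nu$ be the discrete Green's function, so that $\langle\nabla k_x,\nabla g\rangle=g(x)-\langle1,g\rangle$ for $g\in V$.

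**Theorem 2.** *Let $f_*\in L_2$, let $m,n\to\infty$ and $\lambda\ge0$, and suppose that $\lambda_*$ stays in a compact subset of $(0,\infty)$. Let $u$, which depends on $m$, $n$ and $\lambda$, be the minimiser in $H^1(\Omega)$ of*

$$\|\nabla u\|^2+\int_\Omega\omega\,(u-f_*)^2\,d\rho,\qquad\omega(x)=\frac1{\lambda+k(x,x)/m}.$$

*Then $\|\hat f-u\|\to0$ in probability.*

*Proof.* Constants may now depend on the compact set. Both $\hat f$ and $u$ are continuous at $\lambda=0$, so we may assume $\lambda>0$. A weak penalty has $\varepsilon\le2h^2/\lambda_*\to0$. Hence the parameters are eventually admissible, $P(G)\to1$, and $\kappa\lesssim m\simeq\Lambda$.

Lemma 1 gives $k(x,x)\lesssim\kappa$. Testing with a hat function of the grid $l^0$ gives $k(x,x)\gtrsim\kappa$ for large $n$. Thus $\omega\simeq1$. By Lemma 1 we also have

$$\int\|k_x\|^2\,d\rho(x)\lesssim\mathcal N_2(1)=o(\kappa)=o(m).\tag{14}$$

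In particular $\|S\xi\|\to0$ in probability by Proposition 1. It remains to study $Sf_*$.

Lemma 2 with $q=d$ shows that the operator norms of $\mathcal C$ and $\mathcal C_\Lambda$ are bounded in probability, where $\mathcal C_\Lambda$ is formed with $\Lambda$ in place of $s$. The identity $a(Sz,Sz)=s^{-1}\sum_iz_iSz(x_i)$ implies $\sum_iSz(x_i)^2\le|z|^2$. Together with (8) this gives, on $G$,

$$\|Sz\|^2\le\|\mathcal C_\Lambda\|\,a_\Lambda(Sz,Sz)\lesssim\|\mathcal C_\Lambda\|\,\frac1m\sum_iw_iz_i^2 .\tag{15}$$

The function $u$ depends linearly on $f_*$, with $\|u\|_1\lesssim\|f_*\|$. By (15), (7) and density we may therefore assume that $f_*$ is bounded, and we let constants depend on $\sup|f_*|$.

Truncation shows $|u|\le\sup|f_*|$. So $\zeta=\omega(f_*-u)$ is bounded, and

$$\langle\nabla u,\nabla g\rangle=\langle\zeta,g\rangle,\qquad g\in H^1 .\tag{16}$$

In particular $\langle\zeta,1\rangle=0$. Put $\tilde u(x)=\langle u,1\rangle+\langle\zeta,k_x\rangle$. Then $u-\tilde u$ is bounded in $H^1$, has mean zero, and its gradient is orthogonal to those of all $g\in V$. The sparse grid spaces are nested and their union is dense in $H^1$. So $u-\tilde u\to0$ weakly in $H^1$, and hence strongly in $L_2$.

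Define

$$F=\langle u,1\rangle+\frac1m\sum_i\zeta(x_i)k_{x_i},\qquad z_i=F(x_i)+\lambda\zeta(x_i),\qquad\bar\zeta=\frac1m\sum_i\zeta(x_i).$$

Then $EF=\tilde u$, and (14) gives $E\|F-\tilde u\|^2\to0$. For $g\in V$ we compute

$$a(F,g)=\frac1s\sum_iz_ig(x_i)-\bar\zeta\,\langle1,g\rangle,$$

which means $F=Sz-\bar\zeta\,\mathcal C1$. Since $\bar\zeta\to0$ in probability, it follows that $\|Sz-u\|\to0$ in probability.

It remains to compare $z_i$ with $f_*(x_i)$. The definition of $\omega$ gives $(\lambda+k(x_i,x_i)/m)\zeta(x_i)=(f_*-u)(x_i)$. Therefore $z_i-f_*(x_i)=X_i+r(x_i)$, where

$$X_i=\frac1m\sum_{j\ne i}\big(\zeta(x_j)k(x_j,x_i)-\langle\zeta,k_{x_i}\rangle\big),\qquad r=\tilde u-u-\frac{\tilde u-\langle u,1\rangle}m .$$

Given $x_i$, the terms of $X_i$ are independent, centred and bounded by $C\kappa/m\lesssim1$. Their total variance is $\lesssim\|k_{x_i}\|^2/m\le k(x_i,x_i)/(\mu_2m)\lesssim1$. Rosenthal's inequality and (14) yield

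$$EX_i^{42}\lesssim\frac1m\int\|k_x\|^2\,d\rho(x)\to0 .$$

By Hölder's inequality and (7),

$$E\big[w_i(z_i-f_*(x_i))^2;G\big]\lesssim(EX_i^{42})^{1/21}+\|r\|^2\to0 .$$

Now (15) shows that $\|Sz-Sf_*\|\to0$ in probability. □

### 4.4 Consistency

**Theorem 3.** *Let $f_*\in L_2$ be non-constant. Consider any sequence of parameters with $m,n\to\infty$ and $\lambda\ge0$. The fit is consistent if and only if*

$$\lambda_*\to0\qquad\text{and}\qquad\min\Big\{\varepsilon,\frac{L(\lambda)^{d-1}}\varepsilon\Big\}\to0 .$$

*Proof.* Write $L=L(\lambda)$. We pass to subsequences throughout.

*Sufficiency.* Suppose first that $\varepsilon\to0$. Proposition 1, (10), (7) and (9) give

$$\operatorname{err}\lesssim\mathcal K(f_*,\lambda_*)+\mathcal N_2(\lambda_*)/m .$$

The first term tends to zero by Lemma 1. The second is at most $\mathcal N_2(h^2/\varepsilon)/m\lesssim\varepsilon^{1/2}$.

Otherwise $\varepsilon$ is bounded below and $L^{d-1}/\varepsilon\to0$. Then also $L/\varepsilon\to0$, so $\mathcal N_1(\lambda)/m\to0$ by Lemma 1. Proposition 3 gives consistency.

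*Necessity of the first condition.* Assume consistency. If $\lambda_*\to\infty$, the parameters are eventually admissible, as in the proof of Theorem 2. By (8) and (7),

$$E\big[\|\nabla\hat f\|^2;G\big]\lesssim(\|f_*\|^2+\sigma^2)/\lambda_*\to0 .$$

Then $\|\hat f-\langle\hat f,1\rangle\|\to0$ in probability, which forces $f_*$ to be constant.

If $\lambda_*$ has a finite positive limit, Theorem 2 shows that $u\to f_*$ in measure. As $u$ is bounded in $H^1$, the convergence holds in $L_2$. By (16), $\|\nabla u\|^2=\langle\omega(f_*-u),u\rangle\to0$, and again $f_*$ is constant. Hence $\lambda_*\to0$.

*Necessity of the second condition.* Suppose that $\varepsilon\ge c_0$ and $L^{d-1}\ge c_0\varepsilon$ for some $c_0>0$. Then $L$ is bounded below, so $\lambda$ and $\lambda_*$ are $O(h^2)$. By Lemma 1, $\mathcal N_2(\lambda_*)/2^n$ is bounded below. If $\varepsilon$ is bounded, Proposition 4 excludes consistency.

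Let finally $\varepsilon\to\infty$. We use constants $0<\delta\le c_0$ and $\Gamma>1$, to be fixed below. Define $\tau$ by

$$\log(1+h^2/\tau)=(\delta\varepsilon)^{1/(d-1)} .$$

The right side is at most $L$ and tends to infinity. Thus $\tau\ge\lambda$, and Lemma 1 gives eventually

$$\mathcal N_1(\tau)\simeq\mathcal N_1(\Gamma\tau)\simeq\delta m,$$

with constants independent of $\delta$ and $\Gamma$. Put $t=m\tau$. By (12) there is $C_1\ge1$ with

$$E\min\{1,v_t(x_0)/t\}\le C_1\delta .\tag{17}$$

For a lower bound on $v_{\Gamma t}$ consider

$$\Theta(x)=\sum_\nu\frac{\varphi_\nu(x)^2}{1+\Gamma\tau\mu_\nu}=\max\big\{g(x)^2:\ g\in V,\ \|g\|^2+\Gamma\tau\|\nabla g\|^2=1\big\}.$$

Its mean is $\mathcal N_1(\Gamma\tau)$, and by Lemma 1 it is nowhere larger than a constant times its mean. Hence $\Theta\gtrsim\delta m$ on a set of measure $\gtrsim1$.

The maximiser $g$ does not depend on the data and satisfies $Ea_{\Gamma t}(g,g)=1/(\Gamma\tau)$. By Markov's inequality, $v_{\Gamma t}(x)\ge\Gamma\tau\Theta(x)/2$ with probability at least $1/2$. So there is $c_1\in(0,1)$, independent of $\delta$ and $\Gamma$, with

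$$P\big(v_{\Gamma t}(x_0)\ge c_1\Gamma\delta t\big)\ge c_1 .\tag{18}$$

Fix $\delta<c_1/(2C_1)$ and $\Gamma=4C_1/c_1^2$. By (17), the event $v_t(x_0)>c_1\Gamma\delta t/2$ has probability at most $c_1/2$. Combining this with (18), (4) and the monotonicity of $\beta$, we obtain

$$\beta_{m\lambda}(x_0)\ge\beta_t(x_0)\ge\frac{v_{\Gamma t}(x_0)-v_t(x_0)}{(\Gamma-1)t}\ge\frac{c_1\delta}2$$

with probability at least $c_1/2$. By the first inequality of Proposition 4 the fit is not consistent. □

## 5 Conclusions

For $d\ge3$ and a design density bounded above and below, the large diagonal of the discrete Green's function acts as a second penalty, of size $2^{n(1-2/d)}/m$. When this quantity tends to infinity the fit becomes constant, as Garcke and Hegland found for fixed data on full grids. When it is of order one, the fit approximates the solution of a smoothing problem with a shifted parameter. When it tends to zero and almost all elements are empty, it suffices on its own to average out the noise, although every data value is reproduced.

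One data point per element is therefore neither necessary nor sufficient for consistency of the sparse grid fit. Without an explicit penalty, the whole range from a constant number of points per element to a constant number per unknown is inconsistent.

The anisotropic partial grids also have a role beyond approximation. They separate clustered data at a moderate cost in energy, and so keep interpolation stable in $L_2$ at sample sizes where the full grid fit is not. The count in Lemma 3 uses three coordinate directions. The corresponding characterisation for $d=2$, and for the combination technique, is not settled here.
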